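# Sampling Uniform Lattice Trees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Eid, Mamitsuka, and Wicker (2019) gave two Metropolis-Hastings chains for sampling a uniform subtree with $k$ edges, with convergence bounds at least exponential in $k$ on grids. This article examines how far these bounds can be improved. On the torus of fixed dimension $d\ge2$ and side $L\ge 2k+3$, their independent chain has relaxation time $(2d-1)^{k^2/4+O(k^{3/2})}$, and their crawling chain has relaxation time at most $L^2k^{O(\log k)}$.

The main result is a third chain, which removes the superpolynomial cost. It yields an exactly uniform lattice tree of $\mathbb Z^d$ in expected time polynomial in $k$ and $d$, and an approximation scheme for the number of such trees. This answers Problem 2.9 of Schramm's 2006 ICM address. The polynomial bound extends to each fixed vertex-transitive graph of exponential growth, given access to its automorphisms. Unless NP = RP, it does not extend to subgraphs of $\mathbb Z^2$.

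*Keywords*: lattice trees, graph sampling, Markov chain Monte Carlo, lower bounds, approximate counting.

## 1. Definitions

Graphs are simple, connected and locally finite. A *subtree* is a subgraph that is a tree, and its *size* is its number of edges. The target size is $k\ge2$, and the graph has more than $k$ vertices.

Let $G$ be vertex-transitive, with degree $r$ and root $o$. Write $t_m$ for the number of subtrees of size $m$ containing $o$. Each is traced by a walk of length $2m$, so $t_m\le r^{2m}$. An integer $\Gamma$ is a *gluing bound* for $(G,k)$ if

$$t_at_b\le\Gamma\, t_{a+b}\qquad\text{for all }a,b\ge0\text{ with }a+b\le k.\tag{1}$$

An algorithm receives $G$ through $r$ automorphisms, one carrying $o$ to each of its neighbours. Applying one of them to a vertex, or comparing two vertices, counts as one operation. On $\mathbb Z^d$ they are the unit translations.

A *lattice tree* is a finite subtree of $\mathbb Z^d$. Let $\min T$ and $\max T$ be its lexicographically extreme vertices. There are $\tau_m=t_m/(m+1)$ lattice trees of size $m$ up to translation. Identifying $\max S$ with $\min T$ gives the classical inequality $\tau_a\tau_b\le\tau_{a+b}$ (Klein 1981), because $S$ is recovered from the $a+1$ smallest vertices of the union. Hence on $\mathbb Z^d$,

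$$t_at_b\le(a+b+1)\,t_{a+b}.\tag{2}$$

The *torus* is $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ and $L\ge2k+3$. Its subtrees of size $k$ are the lattice trees of size $k$ modulo $L\mathbb Z^d$, so there are $L^d\tau_k$ of them.

For a reversible chain, $\pi$ is the stationary law, $M_x^h$ is the law after $h$ steps from $x$, and $\|\cdot\|$ is total variation distance. The *relaxation time* is the inverse spectral gap. Equivalently, $t_{\rm rel}=\sup_f\operatorname{Var}_\pi(f)/\mathcal E(f)$, where $\mathcal E$ is the Dirichlet form.

## 2. Literature review

Eid *et al.* (2019) proposed an independent sampler and a crawling sampler. Their convergence bounds contain the factors $r^{k(k+1)/2}$ and, on a transitive graph, $t_k^2$. Later algorithms for related problems on general graphs are also at least exponential in $k$. Examples are the connected-subgraph samplers of Bressan (2020) and the tree-counting algorithm of Panolan, Saurabh, Zehavi, and Xue (2026).

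For size-weighted connected induced subgraphs of bounded-degree graphs, fast samplers are known at subcritical weights, where samples are typically of bounded size. Sampling is hard between the critical weight and 1 (Read-McFarland and Štefankovič 2020; Blanca, Cannon, and Perkins 2022).

The grid is a basic test case. Schramm (2007, Problem 2.9) asked for an efficient, approximately uniform sampler of lattice trees, or a proof that none exists. Practical chains are available (Janse van Rensburg and Madras 1992). Fredes and Marckert (2021) give further chains and record the problem as unsolved. We know of no earlier sampler with a proved polynomial running time. For self-avoiding walks, the polynomial bound of Randall and Sinclair (2000) assumes an inequality similar to (1). Their algorithm grows a walk from one end, whereas a partly grown tree can have many unfinished branches.

Our construction borrows from two lines of work.

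- Reusing pools of samples along a recursive decomposition is the idea of divide-and-conquer sequential Monte Carlo (Lindsten *et al.* 2017). The closest technique is the counting algorithm of Meel and de Colnet (2024) for context-free grammars, which controls variance through shared parts of derivations.
- Forcing the current state into the pool is the particle Gibbs step of Andrieu, Doucet, and Holenstein (2010). Analysing that step by forcing two states follows Andrieu, Lee, and Vihola (2018).

Unlike parts of a context-free derivation, the branches of a lattice tree must avoid one another. The new ingredient here is Lemma 1, which controls this dependence using only (1). It leads to the polynomial sampler of Theorems 3 and 4. Theorems 1 and 2 first show what the two earlier chains achieve on the torus.

## 3. Sampling methods

In Sections 3.1 and 3.2, the graph is the torus and implicit constants depend only on $d$.

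### 3.1. First method: independent uniform trees

The proposal of Eid *et al.* places $k+1$ units of weight on a uniform vertex. A vertex keeps one unit and throws each of its other units independently to a uniform neighbour not yet in the tree. Those neighbours that receive weight become its children and do the same. The attempt restarts if a vertex has units to throw and no available neighbour.

Let $q_0(T)$ be the probability that one attempt produces $T$, and let $\sigma=\sum_Tq_0(T)$. We consider the independent Metropolis-Hastings chain with proposal $q=q_0/\sigma$ and uniform target.

**Theorem 1.** *On the torus, this chain has $t_{\rm rel}=(2d-1)^{k^2/4+O(k^{3/2})}$.*

*Proof.* An independent sampler has spectral gap $\min_Tq(T)/\pi(T)$ (Liu 1996). Thus

$$t_{\rm rel}=\frac{\sigma}{L^d\tau_k\min_Tq_0(T)},\qquad 1\le\tau_k\le(2d)^{2k}.$$

Producing $T$ from the start $v$ takes $H=\sum_{u\in T}\operatorname{dist}_T(u,v)$ throws. The first $k$ have $2d$ possible outcomes, and the others have at most $2d-1$. Given $v$, the probability of producing $T$ is therefore at least $2^{-k}(2d-1)^{-H}$.

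For the upper bound, take $v$ to be a centroid of $T$. A branch at $v$ with $m\le(k+1)/2$ vertices contributes at most $m(m+1)/2$ to $H$. Hence $H\le k(k+3)/4$, and $\sigma\le1$ gives the bound.

For the lower bound, every start lies in a tree of size $k$ and depth $O(\sqrt k)$. Hence $\sigma\ge e^{-O(k^{3/2})}$. Now let $T$ be a straight path, split by the start into arms of lengths $a$ and $b$. The vertices other than the start make $\binom a2+\binom b2\ge k(k-2)/4$ throws. Each of these has $2d-1$ outcomes, of which exactly one is correct. So

$$q_0(T)\le(k+1)L^{-d}(2d-1)^{-k(k-2)/4}.\qquad\square$$

### 3.2. Second method: crawling uniform trees

Call two distinct subtrees of size $k$ adjacent if one arises from the other by deleting a leaf and then adding a pendant edge. The lazy Metropolis chain moves from $T$ to an adjacent $U$ with probability $1/(2\max(\deg T,\deg U))$, where degrees refer to this adjacency. This probability is at least $1/(4dk(k+1))$.

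The next proof uses canonical paths (Sinclair 1992). Its loss of $k^{O(\log k)}$ parallels the loss in the enumeration bound of Janse van Rensburg (1992).

**Theorem 2.** *On the torus, the crawling chain satisfies $L^2/20\le t_{\rm rel}\le L^2k^{O(\log k)}$.*

*Proof.* The first coordinate $y$ of the barycentre is defined modulo $L$ and changes by at most 1 in a step. The test function $e^{2\pi iy/L}$ gives the lower bound.

For the upper bound, fix $z\in\{0,e_1,\dots,e_d\}$. Consider lattice trees $S,T$ of size $k$ with $\min T=\max S+z$. Their union, with a joining edge if $z\ne0$, is a tree.

Root $S$ at $\max S$ and $T$ at $\min T$. Order each by depth-first search, visiting smaller branches first. List $S$ in reverse order and then $T$ in order, listing the common vertex once if $z=0$. The successive windows of $k+1$ consecutive vertices form a path of the chain from $S$ to $T$, of length at most $k+1$.

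We count the pairs whose path contains a given window $X$. During such a search, a proper ancestor of the current vertex has an unvisited child only if the search entered a branch with at most half of that ancestor's descendants. So at most $2d(1+\log_2(k+1))$ branches are unvisited at any time. The union is therefore obtained from $X$ by attaching at most $J=O(\log k)$ branches, of total size $k$ or $k+1$.

Their attachment points and sizes can be chosen in at most $(k+2)^{2J}$ ways. By (2), the branches themselves can then be chosen in at most $(k+2)^J(t_k+t_{k+1})$ ways. The union determines $S$ and $T$. Since $t_{k+1}\le2d(k+1)t_k$, at most $k^{O(\log k)}\tau_k$ pairs use $X$.

Choose one of the $L^d\tau_k^2$ pairs uniformly. Cauchy-Schwarz along its path gives

$$\mathbb E\,(f(S)-f(T))^2\le A,\qquad A=k^{O(\log k)}\mathcal E(f).$$

Let $g(v)$ be the average of $f$ over the trees with minimum $v$. The left side equals

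$$\mathbb E\,(f(S)-g(\max S+z))^2+\mathbb E\operatorname{Var}(f(T)\mid\min T),$$

so both terms are at most $A$. Comparing $z=0$ with $z=e_j$ yields $\mathbb E(g(v+e_j)-g(v))^2\le4A$ for uniform $v$. The Poincaré inequality on the torus gives $\operatorname{Var}g\le4dL^2A$. Hence $\operatorname{Var}f\le(1+4dL^2)A$. $\square$

### 3.3. Third method: pooled uniform trees

Now let $G$ be any vertex-transitive graph, with gluing bound $\Gamma$. Put

$$N=4k\Gamma,\qquad\rho=8Nr,\qquad B=1024\,\rho k^3N^2.$$

**Codes.** List the given automorphisms as $\phi_1,\dots,\phi_\rho$, repeating each $8N$ times. The repetition only serves to keep certain probabilities at most 1. For a word $w=i_1\cdots i_l$, write $\phi_w=\phi_{i_1}\circ\dots\circ\phi_{i_l}$.

A *code* of size $m$ is a prefix-closed set of $m+1$ words whose vertices $\phi_w(o)$ are distinct. Joining $\phi_w(o)$ to $\phi_{wi}(o)$ whenever $wi$ is in the code gives a subtree containing $o$.

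As $i$ varies, $\phi_{wi}(o)$ lists every neighbour of $\phi_w(o)$ exactly $8N$ times. So every such subtree has exactly $(8N)^m$ codes, and a uniform code gives a uniform subtree. The number of codes is $c_m=(8N)^mt_m\le\rho^{2m}$, and these numbers satisfy (1) with the same $\Gamma$.

Let $T$ be a code of size $m\ge1$, and let $i$ be its largest one-letter word. It *splits* into the codes

$$T''=\{w:iw\in T\},\qquad T'=T\setminus iT''.$$

Their sizes $a$ (for $T'$) and $b$ (for $T''$) satisfy $a+b=m-1$.

**Rates.** Put $p_0=1$. For $m\ge1$, call a rate $p_m$ *tuned* if

$$N\le p_mc_m\le8N.$$

Tuned rates will be computed in Theorem 4. They satisfy

$$p_m\le p_ap_b\qquad(a+b=m-1).\tag{3}$$

Indeed, $p_1\le8N/\rho\le1$. For $m\ge2$, (1) gives $c_m\ge c_{m-1}\rho/\Gamma\ge8c_{m-1}$, so $p_m\le N/c_{m-1}$. This is at most $p_{m-1}$, which settles the case $ab=0$. For $a,b\ge1$ it is at most $N^2/(\Gamma c_{m-1})\le p_ap_b$.

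**Pools.** We build one pool $P(s,m)$ for each integer interval $[s,s+m]\subseteq[0,k]$. To each pair $(s,T)$, with $T$ a code of size $m\ge1$ and $s+m\le k$, attach an independent coin. It shows heads with probability $p_m/(p_ap_b)$, where $a,b$ are the sizes in the split of $T$. A coin is tossed only when it is inspected.

> **Algorithm 1** Build the pools
>
> 1. For each $s$, let $P(s,0)$ contain the unique code of size 0.
> 2. For $m=1,\dots,k$, for $s=0,\dots,k-m$, and for $a+b=m-1$, examine every triple $(X,i,Y)$ with $X\in P(s,a)$, $1\le i\le\rho$ and $Y\in P(s+a+1,b)$.
> 3. Put $T=X\cup iY$ into $P(s,m)$ if $i$ exceeds every one-letter word of $X$, the set $T$ is a code, and coin $(s,T)$ shows heads.

The *work* $W$ is the total number of triples examined. Each triple takes polynomial time.

Define the *derivation* $D(s,T)$ to be empty if $T$ has size 0, and otherwise put

$$D(s,T)=\{(s,T)\}\cup D(s,T')\cup D(s+a+1,T'').$$

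It consists of $m$ distinct coins, and $T\in P(s,m)$ exactly when they all show heads. Their probabilities telescope, so

$$\Pr(T\in P(s,m))=p_m\qquad\text{for every code }T\text{ of size }m.\tag{4}$$

> **Algorithm 2** One step from a code $T$ of size $k$
>
> 1. Set the coins of $D(0,T)$ to heads, and run Algorithm 1 with all other coins fresh.
> 2. If the work exceeds $B$, stop and remain at $T$.
> 3. Otherwise move to a uniform element of $P(0,k)$.

Call a set $F$ of coins *closed* if $(s,T)\in F$ implies $D(s,T)\subseteq F$. The next lemma shows that forcing a small closed set to heads at most doubles the expected size of any pool.

**Lemma 1.** *Suppose $p_1,\dots,p_l$ are tuned. Let $F$ be a closed set of at most $2k$ coins, whose codes have size at most $l$. Fix $s,m$ with $s+m\le k$. For a code $U$ of size $m$, let $\omega(U)$ be the reciprocal of the probability that all coins of $D(s,U)\cap F$ show heads. Then*

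$$\sum_U\omega(U)\le2c_m.$$

*Proof.* Number the words of $U$ by $s,\dots,s+m$ in lexicographic order, with each word preceding its extensions. Induction on the split gives two facts.

1. Suppose $(s',V)\in D(s,U)$, where $V$ has size $m'$, and let $u$ be the word numbered $s'$. Then the words numbered $s',\dots,s'+m'$ form the set $uV$. Moreover, $uV\setminus\{u\}$ contains every extension in $U$ of each of its words.
2. These intervals are pairwise nested or disjoint. The coins of $D(s,U)$ whose intervals lie in that of $(s',V)$ form $D(s',V)$.

Let $J(U)=\{(s_1,V_1),\dots,(s_j,V_j)\}$ consist of the coins of $D(s,U)\cap F$ with maximal intervals, and let $m_i$ be the size of $V_i$. Since $F$ is closed, $D(s,U)\cap F$ is the disjoint union of the sets $D(s_i,V_i)$. By (4) and tuning,

$$\omega(U)=\prod_{i=1}^j\frac1{p_{m_i}}\le N^{-j}\prod_{i=1}^jc_{m_i}.$$

Fix $J\subseteq F$ and consider the codes with $J(U)=J$. Delete from $U$ the words numbered $s_i+1,\dots,s_i+m_i$, for every $i$. By fact 1, the remaining set $U_0$ is prefix-closed. It is therefore a code, of size $m_0=m-\sum_{i\ge1} m_i$.

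The map $U\mapsto U_0$ is injective on these codes. The set $J$ specifies the deleted numbers, so it determines the original number of every word of $U_0$. In particular it identifies the word $u_i$ numbered $s_i$, which survives because the intervals are disjoint. Then $U=U_0\cup\bigcup_iu_iV_i$.

So at most $c_{m_0}$ codes have $J(U)=J$. Applying (1) $j$ times, their total contribution is at most

$$N^{-j}c_{m_0}c_{m_1}\cdots c_{m_j}\le(\Gamma/N)^jc_m.$$

Summing over all $J\subseteq F$ gives at most $(1+1/(4k))^{2k}c_m<2c_m$. $\square$

**Theorem 3.** *With tuned rates, Algorithm 2 is a symmetric Markov chain on the codes of size $k$. A step examines $O(rk^6\Gamma^3)$ triples. For every starting code $x$ and the uniform law $\pi$,*

$$\|M_x^h-\pi\|\le(3/4)^h.$$

*Proof.* The bound on the work is the value of $B$. Write $P=P(0,k)$, and let $K$ be the transition matrix. Forcing $D(0,T)$ is the same as conditioning on $T\in P$. By (4),

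$$K(T,U)\ge\frac1{p_k}\,\mathbb E\left[\frac{\mathbf 1\{T,U\in P,\ W\le B\}}{|P|}\right],\tag{5}$$

with equality when $T\ne U$, and with $0/0$ read as 0. So $K$ is symmetric.

The event $T,U\in P$ says that every coin of the closed set $F=D(0,T)\cup D(0,U)$ shows heads. Its probability is at least $p_k^2$. Condition on it, and write $\mathbb E_F$ for the resulting expectation. A code $V$ of size $m$ now belongs to $P(s,m)$ with probability $p_m\omega(V)$. Lemma 1 gives

$$\mathbb E_F|P(s,m)|\le2p_mc_m\le16N.$$

Pools on disjoint intervals depend on disjoint sets of coins, so they remain independent. There are at most $k^3$ choices of $(s,a,b)$, and hence

$$\mathbb E_FW\le\rho k^3(16N)^2=B/4.\tag{6}$$

Thus $W\le B$ with conditional probability at least $3/4$. By Cauchy-Schwarz,

$$\mathbb E_F\frac{\mathbf 1\{W\le B\}}{|P|}\ge\frac{(3/4)^2}{\mathbb E_F|P|}\ge\frac1{4p_kc_k}.$$

Substitution in (5) gives $K(T,U)\ge1/(4c_k)$ for all $T,U$. Every step is therefore a mixture that gives weight $1/4$ to $\pi$, and the bound follows. $\square$

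It remains to compute the rates. We also remove the sampling error, by the known device of a rarely used exhaustive correction; see Göbel, Liu, Manurangsi, and Pappik (2024).

**Theorem 4.** *Suppose we are given a vertex-transitive graph as in Section 1, a size $k$, and a gluing bound $\Gamma$.*

*(i) With probability at least $1-\delta$, one can estimate $t_k$ to relative error $\varepsilon$ in time polynomial in $k,r,\Gamma,1/\varepsilon$ and $\log(1/\delta)$.*

*(ii) Using fair random bits, one can sample an exactly uniform subtree of size $k$ containing $o$, in expected time polynomial in $k,r,\Gamma$.*

*Proof.* (i) Suppose $p_1,\dots,p_{m-1}$ are tuned. Build the pools of sizes below $m$. For a code $T$ of size $m$, with split sizes $a,b$, let $A_T$ be the event that $T'\in P(0,a)$ and $T''\in P(a+1,b)$. Examining the triples for the interval $[0,m]$ computes

$$Z=\sum_T\frac{\mathbf 1_{A_T}}{p_ap_b}.$$

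We have $\mathbb EZ=c_m$. Lemma 1, with $F=D(0,T')\cup D(a+1,T'')$, gives $\mathbb E[Z\mid A_T]\le2c_m$. Therefore

$$\mathbb EZ^2=\sum_T\mathbb E[Z\mid A_T]\le2c_m^2.$$

As in (6), the expected work is at most $B/4$.

A *trial* averages $n=\lceil8/\varepsilon^2\rceil$ independent copies of $Z$, but stops and returns 1 if their total work exceeds $2nB$. By the inequalities of Chebyshev and Markov, it has relative error at most $\varepsilon$ with probability at least $3/4$. For odd $h$, the median $\hat c_m$ of $h$ trials fails with probability at most $e^{-h/8}$.

Take $\varepsilon=1/2$, and let $p_m$ be the power of two in $[2N/\hat c_m,4N/\hat c_m)$. It is tuned unless the median fails. Do this for $m=1,\dots,k$. If a rate violates (3) or falls below $\rho^{-2k}$, which tuned rates never do, stop with a fixed default answer.

The running time is always polynomial in $k,r,\Gamma,h$, and all rates are tuned with probability at least $1-ke^{-h/8}$. One more median, at the requested accuracy, estimates $c_k$ and hence $t_k$.

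(ii) Tune the rates as above, and run $h$ steps of Algorithm 2 from a fixed greedily built code. That code also serves as the default answer. The output law $\nu_h$ satisfies

$$\|\nu_h-\pi\|\le ke^{-h/8}+(3/4)^h.$$

The law $\nu_h$ can be computed exactly in time $2^Q h^{O(1)}$, where $Q$ is polynomial in $k,r,\Gamma$ and independent of $h$. To see this, note that there are at most exponentially many rate vectors and codes. All coin probabilities are powers of two, so one trial or one step uses polynomially many fair bits. Enumerating those bits gives, for each rate vector, the law of a trial and the transition matrix. From these we compute the laws of the medians and the $h$-th matrix powers.

Put $\eta=2^{-Q}$. Choose $h$, polynomial in $k,r,\Gamma$, so that the error bound above is at most $\eta\rho^{-2k}\le\eta/c_k$. Then $(1-\eta)\nu_h\le\pi$ pointwise.

With probability $1-\eta$, output a sample from $\nu_h$. Otherwise compute the rational probability vector $(\pi-(1-\eta)\nu_h)/\eta$ and sample from it. The output law is $\pi$. With $Q$ large enough to cover this last computation, the second branch adds only $h^{O(1)}$ to the expected time. $\square$

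## 4. Evaluation on three types of graphs

On a finite transitive graph, the root is removed by applying an automorphism that carries $o$ to a uniform vertex. The result is uniform over all subtrees of size $k$, because each has $k+1$ vertices.

### 4.1. Sampling from lattices

**Corollary 1.** *An exactly uniform lattice tree of $\mathbb Z^d$ with $k$ edges containing the origin can be sampled in expected time polynomial in $k$ and $d$. Their number can be estimated to relative error $\varepsilon$, with probability at least $1-\delta$, in time polynomial in $k,d,1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* By (2), $\Gamma=k+1$ is a gluing bound. Apply Theorem 4. $\square$

The case $d=2$ answers Schramm's problem, and the corollary also covers the torus. The proof of (2) works for every Cayley graph of $\mathbb Z^d$. So the same conclusions hold for the triangular lattice and for the eight-neighbour lattice, a finite piece of which appears in the experiments of Eid *et al.*

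### 4.2. Sampling from graphs of exponential growth

These graphs need not have an invariant order. Growth supplies the room for gluing instead.

**Lemma 2.** *If a ball of radius $R$ in a vertex-transitive graph has more than $(k+1)^2$ vertices, then $(k+R+1)^5r^{4R}$ is a gluing bound.*

*Proof.* Let $a+b\le k$, and fix a subtree $S\ni o$ of size $a$. Consider pairs $(v,T)$, where $v$ is within distance $R$ of $o$ and $T\ni v$ is a subtree of size $b$. There are at least $((k+1)^2+1)t_b$ pairs. In at most $(a+1)(b+1)t_b$ of them, $T$ meets $S$. So at least $t_at_b$ triples $(S,v,T)$ have disjoint trees.

Join $S$ to $T$ by a shortest path, of length $\ell\le R$. The resulting tree, the ends of the path, and $v$ determine the triple. Thus

$$t_at_b\le(k+R+1)^3\sum_{\ell=1}^Rt_{a+b+\ell}.$$

It now suffices to show that $t_{m+\ell}\le(m+1)r^{4\ell}t_m$. In a tree $U$ of size $m+\ell$ rooted at $o$, take a deepest vertex $u$ with at least $\ell$ proper descendants. Each branch below $u$ has at most $\ell$ vertices. So some of these branches form, together with $u$, a tree $H$ of size between $\ell$ and $2\ell$.

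Successively remove $\ell$ leaves lying in $H-u$, leaving a tree $U_0\ni o$ of size $m$. Then $U=U_0\cup H$. Given $U_0$, there are $m+1$ choices of $u$, and $H$ is traced by a walk of length $4\ell$ from $u$. $\square$

**Corollary 2.** *In the access model of Section 1, the algorithms of Theorem 4 are polynomial in $k$ in the following cases.*

*(i) The graph is a fixed vertex-transitive graph whose balls of radius $R$ have at least $\gamma^R$ vertices, for some $\gamma>1$.*

*(ii) The graph is finite and vertex-transitive, has bounded degree and at least $2(k+1)^2$ vertices, and its normalized spectral gap $\lambda_1$ is bounded away from zero.*

*Proof.* Lemma 2 applies with $R=O(\log k)$. In case (ii), Cheeger's inequality shows that balls grow by a factor of at least $1+\lambda_1/2$ until they contain more than half of the vertices. $\square$

### 4.3. Sampling from subgraphs of the grid

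The symmetry assumption cannot simply be dropped. The next proof adapts to the grid the Steiner-tree approach of Read-McFarland and Štefankovič (2020).

**Theorem 5.** *Unless NP = RP, no polynomial-time algorithm, given a finite connected subgraph of $\mathbb Z^2$ and a size $k$, samples a subtree of size $k$ within total variation distance $1/2$ of uniform.*

*Proof.* Let $X\subseteq\{1,\dots,M\}^2$, with $|X|\ge2$ and $M$ given in unary, and let $\beta\le M^2$. It is NP-complete to decide whether some grid subtree with at most $\beta$ edges contains $X$ (Garey and Johnson 1977; Hanan 1966). We may assume that $M$ is large.

Dilate the grid $\{1,\dots,M+1\}^2$ by $\Lambda=M^3$, turning its edges into long paths, and call the result the *core*. For each $v\in X$, add the full grid on $\Lambda v+\{1,\dots,\Lambda-1\}^2$. Attach this *block* to the core by one edge, at $w_v=\Lambda v+(1,0)$.

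Call a subtree *short* if it contains every $w_v$ and has at most $(\beta+\frac12)\Lambda$ core edges. Adding at most $M^2$ edges to its core part connects the points $\Lambda v$ using at most $\beta$ complete long paths. So a short subtree certifies a yes-instance.

Give each subtree of size $m$ the weight $x^m$, where $x=3/4$. Let $A$ be the total weight of the subtrees containing $w_v$ within one block and its attaching edge. Letting every block vertex outside the first row and column point left or down gives

$$A\ge2^{(\Lambda-2)^2}x^{(\Lambda-1)^2}=e^{\Omega(\Lambda^2)}.$$

In a yes-instance, the total weight of all subtrees is at least $x^{\beta\Lambda+M^2}A^{|X|}$.

The core has $e^{O(M^2\log\Lambda)}$ subtrees, since each meets a long path in at most two intervals. The subtrees that are not short fall into three classes.

- Those containing every $w_v$ have total weight at most $e^{O(M^2\log\Lambda)}x^{(\beta+1/2)\Lambda}A^{|X|}$.
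- The others that meet the core have total weight at most $e^{O(M^2\log\Lambda)}A^{|X|-1}$.
- Those inside a block have total weight at most $M^2\Lambda^2x^{-2\Lambda}A$. To see this, join each to $w_v$ by a shortest path and record where the path meets it.

All three bounds are negligible compared with the total. So for some $k$, at least $9/10$ of the subtrees of size $k$ are short. Running the sampler for every $k$ finds a certificate with probability at least $2/5$. Repetition gives an RP algorithm. $\square$

## 5. Conclusion

On the torus, the quadratic exponent in the bound for the independent sampler is unavoidable, while the exponential factor for the crawling sampler can be reduced to $k^{O(\log k)}$. The pooled chain has polynomial cost whenever a polynomial gluing bound is available. This includes $\mathbb Z^d$ in every dimension.

The polynomial has not been optimized: the bound for one step on $\mathbb Z^2$ is $O(k^9)$ triples, and no claim of practical speed is made. We do not know whether the crawling chain itself has polynomial relaxation time on the torus, or whether every infinite vertex-transitive graph has a polynomial gluing bound.
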